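\documentclass{amsart}
\usepackage{amssymb, mathtools, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{setting}[theorem]{Setting}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\wt}{wt}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title[Biased random chain complexes]{A Sharp Threshold for the Homology of Biased Random Chain Complexes}
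\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Catanzaro and Zabka defined a random chain complex over a prime field $\Fq$ from a distribution $\varphi$ on the matrix entries, and computed its Betti numbers when $\varphi$ is uniform. We treat every $\varphi$ with $0<\varphi(0)<1$, in the limit where $q$, $\varphi$ and the degree are fixed and the dimensions grow proportionally. Away from a critical set of dimension ratios of measure zero, we determine the Betti numbers to first order. There is a sharp threshold, equal to the smaller of the entropy of $\varphi$ and $-\log_q\varphi(0)$. If the relative rank of a boundary map is below the threshold, the next map has nearly the largest possible rank, as in the uniform case. If it is above, the rank of the next map is sublinear.
\end{abstract}
\maketitle

\section{Introduction}

Much of stochastic topology concerns the homology of a random space, such as a random simplicial complex~\cite{LM}. One may also leave out the space and choose the chain complex itself at random~\cite{AK,CZ,GP}. The simplest chain complex is a single matrix, and the rank of a large random matrix over a prime field is \emph{universal}: its limiting behavior is the same for every non-constant distribution of the entries. In this paper we ask whether longer complexes share this property. We find that they do up to an explicit threshold, and that they behave very differently beyond it.

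Let $q$ be a prime. We consider chain complexes
\[
 \cdots \xrightarrow{A_3} \Fq^{n_2}\xrightarrow{A_2}\Fq^{n_1}\xrightarrow{A_1}\Fq^{n_0}\xrightarrow{A_0}0,
 \qquad A_mA_{m+1}=0,
\]
and their Betti numbers
\[
 \beta_m=\dim(\ker A_m/\im A_{m+1})=n_m-\rank A_m-\rank A_{m+1}.
\]
The model of Catanzaro and Zabka~\cite{CZ} starts from a probability distribution $\varphi$ on $\Fq$. The maps are chosen one after another, and $A_{m+1}$ has independent entries of law $\varphi$, conditioned on $A_mA_{m+1}=0$ (see Definition~\ref{def:model}).

Both main theorems of \cite{CZ} assume that $\varphi$ is uniform. In that case, given that $\dim\ker A_m=k$, the map $A_{m+1}$ has rank $r$ with probability
\begin{equation}\label{eq:P}
 P^m_k(r)=q^{-kn_{m+1}}\prod_{i=0}^{r-1}\frac{(q^{n_{m+1}}-q^i)(q^k-q^i)}{q^r-q^i},
\end{equation}
which we read as $0$ unless $0\le r\le\min(k,n_{m+1})$. Their Theorem~A expresses the law of $\beta_m$ through products of these numbers. Their Theorem~B says that, as $q\to\infty$, $\beta_m$ concentrates on the value $B_m$ obtained when each map in turn has the largest rank available to it.

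\subsection*{Main Results}
We prove counterparts of both theorems for general $\varphi$. Our limit differs from theirs: the field is fixed and the dimensions grow. Throughout the paper, $q$, $\varphi$ and the degree $m$ are fixed, and we assume that
\[
 0<\varphi(0)<1,\qquad n_j=n_j(N),\qquad n_j/N\to a_j\in(0,\infty)\quad\text{as }N\to\infty .
\]
The condition $\varphi(0)>0$ ensures that the conditioning always makes sense. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $N\to\infty$.

Let $S$ be the support of $\varphi$, let $H(\cdot)$ denote entropy in base $q$, and put
\[
 H=H(\varphi)=-\sum_{a\in S}\varphi(a)\log_q\varphi(a),\qquad h=-\log_q\varphi(0),\qquad \rho_c=\min(H,h).
\]
Define $\rho_0=0$ and
\begin{equation}\label{eq:rho}
 \rho_{j+1}=\begin{cases}(1-\rho_j)\,a_j/a_{j+1}&\text{if }\rho_j<\rho_c,\\ 0&\text{if }\rho_j>\rho_c.\end{cases}
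\end{equation}
We call the degree $j$ \emph{subcritical} in the first case and \emph{supercritical} in the second. If $\rho_j=\rho_c$, then $j$ is \emph{critical} and the recursion stops. A critical degree $j\le m$ occurs only if $(a_0,\dots,a_m)$ lies on one of finitely many hyperplanes. The number $\min(\rho_j,1)$ will turn out to be the limit of $\rank(A_j)/n_j$.

Supercritical degrees are of two kinds. For $0\le t\le1$ and $a\in S$, set
\[
 \psi(t)=\log_q\sum_{b\in S}\varphi(b)^t,\qquad \varphi_t(a)=q^{-\psi(t)}\varphi(a)^t,\qquad
 f(\rho)=\sup_{0<t\le1}\frac{\rho-\psi(t)}{t}\in[\rho,\infty].
\]
A supercritical degree $j$ is \emph{null} if $f(\rho_j)>h$, and \emph{frozen} otherwise. If $h\le H$, for instance if $0$ is a most likely value of $\varphi$, then there are no frozen degrees.

Our first result gives the joint law of the Betti numbers.

\begin{bigthm}\label{thm:A}
Suppose that each of the degrees $0,\dots,m$ is subcritical or null. Let $Q^j_k(r)=P^j_k(r)$ if $j$ is subcritical, and $Q^j_k(r)=\one_{r=0}$ if $j$ is null. Then there is $c>0$ such that, for large $N$,
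\[
 \sum_{b_0,\dots,b_m\ge0}\Bigl|\,\bP[\beta_0=b_0,\dots,\beta_m=b_m]-\prod_{j=0}^mQ^j_{i_j}(i_j-b_j)\Bigr|\le \exp(-cN^{1/3}),
\]
where $i_0=n_0$ and $i_{j+1}=n_{j+1}-i_j+b_j$.
\end{bigthm}

When all of these degrees are subcritical, the product is the joint law for the uniform complex. The formula of \cite[Theorem A]{CZ} then holds for $\varphi$, up to the stated error.

Our second result locates $\beta_m$ for all non-critical parameters. Put $R_0=0$ and
\begin{equation}\label{eq:R}
 R_{j+1}=\begin{cases}\min(n_{j+1},\,n_j-R_j)&\text{if $j$ is subcritical},\\0&\text{if $j$ is supercritical},\end{cases}
 \qquad B^\varphi_m=n_m-R_m-R_{m+1}.
\end{equation}
For a frozen degree $j$ there is a unique $\theta_j\in[0,1)$ with $H(\varphi_{\theta_j})=\rho_j$ (see Section~\ref{sec:B}).

\begin{bigthm}\label{thm:B}
Suppose that none of the degrees $0,\dots,m$ is critical. Let $\theta_*<1$ be the largest $\theta_j$ over the frozen degrees $j\le m$, or $0$ if there are none. Then for every $\eps>0$,
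\[
 \bP\bigl[\,|\beta_m-B_m^\varphi|\le N^{\theta_*+\eps}\bigr]\to1 .
\]
If moreover no degree $j\le m$ is frozen and none of $\rho_1,\dots,\rho_{m+1}$ equals $1$, then $\bP[\beta_m=B^\varphi_m]\to1$.
\end{bigthm}

The third result describes the map that follows a frozen degree. It shows that corrections of size $N^{\theta_j+o(1)}$ do occur.

\begin{bigthm}\label{thm:C}
Suppose that no degree below $m$ is critical and that $m$ is frozen. Let $\eps>0$. Then w.h.p.\ the distinct lines spanned by the non-zero columns of $A_{m+1}$ are linearly independent, and $\rank A_{m+1}\le N^{\theta_m+\eps}$. If $f(\rho_m)<h$ and $\theta_m>0$, then w.h.p.\ also $\rank A_{m+1}\ge N^{\theta_m-\eps}$.
\end{bigthm}

\begin{remark}
The threshold $\rho_c$ is sharp. Using the first line of \eqref{eq:R} in every degree gives the number $B_m$ of \cite{CZ}, and by \eqref{eq:tail} below the uniform complex has $\beta_m=B_m+O(\ln N)$ w.h.p. If the degrees $0,\dots,m$ are subcritical, then $B_m^\varphi=B_m$. If the degrees below $m$ are subcritical and $\rho_c<\rho_m<1$, then $B^\varphi_m-B_m=\min(n_{m+1},n_m-R_m)$, which has order $N$. We do not treat critical degrees, except in Corollary~\ref{cor:window}.
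\end{remark}

\begin{remark}
For an example, take $q=2$, $\varphi(1)=p\in(0,1)$, $n_0=N$, and $n_j=2N$ for $j\ge1$. Let $p_*\approx0.890$ be the larger of the two probabilities with binary entropy $1/2$. If $1-2^{-1/2}<p<p_*$, then each $\beta_m$ vanishes w.h.p. If $p<1-2^{-1/2}$, then $A_2=0$ and $\beta_1=N$ w.h.p. If $p>p_*$, then w.h.p.
\[
 \beta_1=N-N^{\theta+o(1)},\qquad \theta=\frac{\ln(p_*/(1-p_*))}{\ln(p/(1-p))}.
\]
Complexes of constant dimension are described in Corollary~\ref{cor:const}.
\end{remark}

\subsection*{Related Work}
Ginzburg and Pasechnik~\cite{GP} study a uniformly random operator $D$ with $D^2=0$ over a finite field, both for large fields and for large dimension. Ababneh and Kahle~\cite{AK} work over the reals and condition on all of the boundary relations at once. Their Betti numbers are determined by a dimension count and do not depend on the underlying density. We know of no earlier results on the model of \cite{CZ} with non-uniform $\varphi$ beyond its first boundary map.

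That first map has independent entries. Universality for such matrices was proved by Charlap, Rees and Robbins~\cite{CRR} and by Kahn and Koml\'os~\cite{KK}. Maples~\cite{Ma} obtained exponential error terms. There are extensions to cokernels~\cite{W}, to finite local rings~\cite{Lv1}, and to products of independent matrices~\cite{Lv2}. These results do not apply to $A_2,A_3,\dots$, whose columns are typically conditioned on events of exponentially small probability. Our Lemma~\ref{lem:rank} follows the column-exposure and Fourier scheme of \cite{Ma}, and the use of minimum distance in Lemma~\ref{lem:kernel} is in the spirit of Wood's codes~\cite{W}.

A column of $A_{m+1}$ is a sample from a Gibbs measure on the linear code $\ker A_m$. For random codes, such measures are known to have three phases, which are explained by Derrida's random energy model~\cite{De}; see Montanari~\cite{Mo} and \cite[Chapter 6]{MM}. Our subcritical, null and frozen degrees correspond to the paramagnetic, ferromagnetic and glassy phases, and the formulas for $\rho_c$, $f$ and $\theta_j$ come from that picture. The exponent in Theorem~\ref{thm:C} is the one suggested by Karlin's urn scheme~\cite{Ka}. Sorting tuples of codewords by their linear relations is a standard way to compute moments; see Linial and Mosheiff~\cite{LMo}. What we add is control of the linear span of the samples, together with a Fourier estimate that passes from one degree to the next.

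\subsection*{Outline}
Section~\ref{sec:prelim} introduces a class of measures whose samples behave like uniform vectors. Section~\ref{sec:A} shows that this class is preserved in subcritical degrees, and proves Theorem~\ref{thm:A}. Section~\ref{sec:B} treats frozen degrees, proves Theorems~\ref{thm:B} and~\ref{thm:C}, and ends with two corollaries.

\section{Preliminaries}\label{sec:prelim}

This section contains three lemmas. The first gives examples of the measures we need, and the other two describe the kernel and the rank of a matrix whose columns are drawn from such a measure.

The letters $c,C$ denote positive constants that may change from line to line. They depend on $q$, $\varphi$ and other fixed parameters, but not on $N$. All inequalities are claimed for large $N$. The weight $\wt x$ of a vector is its number of non-zero entries, and $\varphi^n$ is the product measure on $\Fq^n$. For a measure $\mu$ on an $\Fq$-vector space $V$ and $\xi\in V^*$, we write $\hat\mu(\xi)=\sum_x\mu(x)e^{2\pi i\xi(x)/q}$. Since $q$ is prime and $\varphi$ is not a point mass,
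\[
 \lambda:=\max_{a\ne0}|\hat\varphi(a)|<1 .
\]
For a uniform $k\times n$ matrix and $j\ge1$, Markov's inequality, applied to the number of non-zero vectors in the smaller of the left and right kernels, gives
\begin{equation}\label{eq:tail}
 \bP[\rank\le\min(k,n)-j]\le \frac{q^{-|n-k|}}{q^j-1}.
\end{equation}

Let $L=L(N)$ be an even integer with $\ln^2N\le L\le N^{1/3}$. Factors polynomial in $N$ can then be absorbed into $e^{-cL}$.

\begin{definition}
A probability measure $\mu$ on $V$ is \textbf{$c$-mixing on $V$} if
\[
 \textup{(M1)}\quad\max_x\mu(x)\le e^{-cN},\qquad\qquad
 \textup{(M2)}\quad\sum_{\xi\in V^*\setminus\{0\}}|\hat\mu(\xi)|^L\le e^{-cL}.
\]
\end{definition}

\begin{lemma}\label{lem:restart}
Let $A$ be a matrix with $n$ columns, where $n/N$ is bounded above and below by positive constants. Suppose that its non-zero columns span $r=o(N)$ distinct lines, and that these lines are linearly independent. Then $\varphi^n(\,\cdot\mid\ker A)$ is $c$-mixing on the span $V$ of its support. The codimension of $V$ in $\ker A$ is at most $Cr$, and it is $0$ if $S=\Fq$. In particular, $\varphi^n$ is $c$-mixing on $\Fq^n$.
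\end{lemma}

\begin{proof}
Group the non-zero columns into $r$ blocks according to their lines. Then $\ker A$ is defined by one equation $\gamma\cdot x=0$ on each block, and no entry of $\gamma$ is zero. So our measure is a product, with a factor $\varphi$ for each zero column and a factor $\pi=\varphi^b(\,\cdot\mid\gamma^\perp)$ for each block of size $b$. The probability $\varphi^b(\gamma^\perp)$ is at least $\varphi(0)^b$ and is within $\lambda^b$ of $1/q$. It is therefore at least a constant $p_0>0$. Every atom of the product is at most $(\max\varphi)^np_0^{-r}$, which gives (M1).

Fix a block, and let $V_\pi$ be the span of the support of $\pi$. For $\xi\in\Fq^b$,
\[
 \hat\pi(\xi)=\frac{\sum_{a\in\Fq}\widehat{\varphi^b}(\xi+a\gamma)}{\sum_{a\in\Fq}\widehat{\varphi^b}(a\gamma)} .
\]
Hence $|\hat\pi(\xi)|\le\lambda^{w(\xi)}/p_0$, where $w(\xi)=\min_a\wt(\xi+a\gamma)$.

Suppose that $\xi$ is not a multiple of $\gamma$. The vectors $\xi+a\gamma$ are non-zero, and any two differ in every entry, so at most one has weight below $b/2$. If $b$ exceeds a suitable constant $b_0$, it follows that
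\[
 |\hat\pi(\xi)|\le\frac{\lambda+q\lambda^{b/2}}{1-q\lambda^b}\le\frac{1+\lambda}2 .
\]
In particular $V_\pi=\gamma^\perp$ for $b>b_0$, so $V$ has codimension at most $b_0r$ in $\ker A$. If $S=\Fq$, the support is all of $\ker A$. For $b\le b_0$ there are finitely many pairs $(\gamma,\xi)$, and $|\hat\pi(\xi)|<1$ whenever $\xi$ is non-zero on $V_\pi$, because $\pi(0)>0$.

Together, these bounds give a constant $\lambda_1\in(\lambda,1)$ such that $|\hat\pi(\xi)|\le\lambda_1^{w(\xi)}$ whenever $\xi$ is non-zero on $V_\pi$. Multiplying over the factors, we see that each functional on $V$ has a representative $\xi\in\Fq^n$ at which the Fourier transform has modulus at most $\lambda_1^{\wt\xi}$. The sum in (M2) is thus at most $(1+q\lambda_1^L)^n-1\le e^{-cL}$.
\end{proof}

The following notation describes two consecutive boundary maps. It is used in all of the remaining lemmas and propositions.

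\begin{setting}\label{set}
Fix $c_0>0$. Let $V$ have dimension $k\le N/c_0$, let $\mu$ be $c_0$-mixing on $V$, and let $c_0N\le n,n'\le N/c_0$. By (M1), $q^k\ge e^{c_0N}$. Let $A\colon\Fq^n\to V$ have independent columns of law $\mu$, and put
\[
 K=\ker A,\qquad \nu=\varphi^n(\,\cdot\mid K).
\]
Given $A$, let $A'$ have $n'$ independent columns of law $\nu$.

Fix $\delta>0$ so small that $2\delta<1-\varphi(0)$ and that at most $e^{c_0N/2}$ vectors in $\Fq^n$ have weight below $2\delta n$. The remaining vectors are called \emph{heavy}. Let $\cE$ be the event that every non-zero vector of $K$ has weight at least $\delta n$.
\end{setting}

\begin{lemma}\label{lem:kernel}
In Setting~\ref{set}, the following hold.
\begin{enumerate}
\item[(a)] $\bP[\cE]\ge1-e^{-c_0N/2}$.
\item[(b)] If $x_1,\dots,x_s\in\Fq^n$ are linearly independent and $s\le\delta n/L$, then
\[
 \bP[\cE,\ x_1,\dots,x_s\in K]\le(1+e^{-cL})q^{-ks}.
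\]
\item[(c)] If $g$ is a probability measure on the heavy vectors, then
\[
 \bE\bigl[(q^k\one_\cE\, g(K)-1)^2\bigr]\le e^{-cL}+2q^{k+1}\max_x g(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\ne0$, condition on all columns except one whose index is in the support of $x$. Then (M1) gives $\bP[Ax=0]\le e^{-c_0N}$, and (a) follows by a union bound.

In (b) we may assume that every non-zero vector in the span of the $x_i$ has weight at least $\delta n$, since otherwise the probability is $0$. Let $v_1,\dots,v_n\in\Fq^s$ be the columns of the matrix with rows $x_i$. They still span $\Fq^s$ after fewer than $\delta n$ of them are deleted. We can therefore choose disjoint sets $I_1,\dots,I_L$, each of which indexes a basis. By Fourier inversion,
\[
 q^{ks}\,\bP[x_1,\dots,x_s\in K]=\sum_{\Xi}\prod_{j=1}^n\hat\mu(\Xi v_j),
\]
where $\Xi$ runs over the linear maps $\Fq^s\to V^*$. The term $\Xi=0$ equals $1$. By H\"older's inequality, the other terms have total modulus at most
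\[
 \prod_{t=1}^L\Bigl(\sum_{\Xi\ne0}\prod_{j\in I_t}|\hat\mu(\Xi v_j)|^L\Bigr)^{1/L}
 =\Bigl(1+\sum_{\xi\ne0}|\hat\mu(\xi)|^L\Bigr)^s-1\le e^{-cL}.
\]
This proves (b). The same computation with $s=1$ shows, for any number of columns, that
\begin{equation}\label{eq:equi}
 |q^k\,\bP[Ax=v]-1|\le e^{-c_0L}\qquad\text{if }\wt x\ge L\text{ and }v\in V.
\end{equation}

For (c), let $x$ be heavy and let $0<\wt y<\delta n$. Condition on the columns indexed by the support of $y$, and apply \eqref{eq:equi} to the others. This gives $\bP[Ax=Ay=0]\le2q^{-k}e^{-c_0N}$. Summing over $y$ and using \eqref{eq:equi} again, we get $\bP[\cE,\,x\in K]\ge(1-e^{-cL})q^{-k}$. So $q^k\one_\cE\,g(K)$ has mean at least $1-e^{-cL}$. By (b), linearly independent pairs contribute at most $1+e^{-cL}$ to its second moment, and proportional pairs contribute at most $2q^{k+1}\max g$.
\end{proof}

\begin{lemma}\label{lem:rank}
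In Setting~\ref{set}, the law of $\rank A$ is within $e^{-cN}$, in total variation, of the law of the rank of a uniform $k\times n$ matrix. This also holds for $0\le n<c_0N$.
\end{lemma}

\begin{proof}
Let $W_i$ be the span of the first $i$ terms of an infinite sequence of independent samples from $\mu$. Put $i_0=k-\lceil\eta N\rceil$, where $\eta>0$ is a small constant, so that $i_0\ge k/2\ge cN$.

There are $e^{o(N)}$ non-zero vectors in $\Fq^{i_0}$ of weight below $L$, and each is a relation among the first $i_0$ samples with probability at most $e^{-c_0N}$. Applying \eqref{eq:equi} to the vectors of larger weight, we find that
\[
 \bP[\dim W_{i_0}<i_0]\le e^{-cN}+2q^{i_0-k}\le e^{-cN}.
\]

Call $\xi\ne0$ \emph{bad} if $|\hat\mu(\xi)|>e^{-c_0N/4}$. By Parseval's identity and (M1), there are at most $q^ke^{-c_0N/2}$ bad functionals. A given $\xi$ vanishes on $W_{i_0}$ with probability
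\[
 \Bigl(\frac1q\sum_{a\in\Fq}\hat\mu(a\xi)\Bigr)^{i_0}.
\]
Summed over the bad $\xi$ with $\max_{a\ne0}|\hat\mu(a\xi)|\le\eta$, this is at most $q^{k-i_0}e^{-c_0N/2}(1+q\eta)^k$, which is below $e^{-c_0N/4}$ if $\eta$ is small enough. By (M2), there are at most $q\eta^{-L}=e^{o(N)}$ other bad $\xi$. Also by (M2), every non-trivial Fourier coefficient has modulus at most $e^{-c_0}$, so each of these $\xi$ vanishes on $W_{i_0}$ with probability at most $e^{-cN}$.

Thus, with probability at least $1-e^{-cN}$, we have $\dim W_{i_0}=i_0$ and no bad functional vanishes on $W_{i_0}$. In that case, for all $i\ge i_0$,
\[
 \bigl|\mu(W_i)-q^{\dim W_i-k}\bigr|=\frac1{|W_i^\perp|}\Bigl|\sum_{0\ne\xi\in W_i^\perp}\hat\mu(\xi)\Bigr|\le e^{-c_0N/4}.
\]
Here $\mu(W_i)$ is the conditional probability that the next sample does not raise the dimension, and $q^{\dim W_i-k}$ is the same probability for uniform samples. The first $i_0$ uniform samples are also linearly independent with probability at least $1-e^{-cN}$. We can therefore couple the two dimension processes, step by step, so that they agree up to time $n$ with probability at least $1-e^{-cN}$.
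\end{proof}

\section{The Homology of a Biased Random Chain Complex}\label{sec:A}

\begin{definition}\label{def:model}
The \textbf{random chain complex} with dimensions $(n_j)$ and entry distribution $\varphi$ is built as follows. Let $A_0\colon\Fq^{n_0}\to0$. Given $A_0,\dots,A_j$, put $K_j=\ker A_j$, and let the $n_{j+1}$ columns of $A_{j+1}$ be independent with law
\[
 \mu_j=\varphi^{n_j}(\,\cdot\mid K_j).
\]
We write $r_j=\rank A_j$ and $k_j=\dim K_j=n_j-r_j$.
\end{definition}

\begin{remark}
This is the same as conditioning a matrix with independent entries on $A_jA_{j+1}=0$, with $A_j$ held fixed. It is the form of the model that is used in the proofs of \cite{CZ}.
\end{remark}

The main step is to show that, below the threshold, the mixing property passes from $\mu_j$ to $\mu_{j+1}$.

\begin{proposition}\label{prop:sub}
In Setting~\ref{set}, fix $\eps>0$ and suppose that $k\le(H-\eps)n$. With probability at least $1-e^{-cL}$, we have
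\[
 \dim K=n-k,\qquad |q^k\varphi^n(K\setminus\{0\})-1|\le e^{-cL},
\]
and $\varphi^n(\,\cdot\mid K\setminus\{0\})$ is $c$-mixing on $K$. If also $k\le(h-\eps)n$, then with the same probability $\nu$ is $c$-mixing on $K$.
\end{proposition}

\begin{proof}
Let $T$ be the set of heavy $x$ with $\varphi^n(x)\le q^{-k-\eps n/2}$. Under $\varphi^n$, the weight has mean $(1-\varphi(0))n$, and $-\log_q\varphi^n(x)$ has mean $Hn\ge k+\eps n$. So $\varphi^n(T)\ge1-e^{-cN}$ by Hoeffding's inequality. Define a measure on $K$ by
\[
 \sigma(x)=q^k\varphi^n(x)\one_{x\in T}.
\]
Let $\cG$ be the event that $\cE$ holds and that
\[
 \dim K=n-k,\qquad|\sigma(K)-1|\le e^{-cL},\qquad q^k\varphi^n\bigl(K\setminus(T\cup\{0\})\bigr)\le e^{-cN}.
\]
For small $c$ we have $\bP[\cG]\ge1-e^{-cL}$. Indeed, the first condition follows from Lemma~\ref{lem:rank} and \eqref{eq:tail}. The second follows from Lemma~\ref{lem:kernel}(c) with $g=\varphi^n(\,\cdot\mid T)$. The third follows from Lemma~\ref{lem:kernel}(b) and Markov's inequality.

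Let $w=(1,\dots,1,-1,\dots,-1)\in\Fq^L$, with $L/2$ entries of each kind. On $\cG$,
\[
 \sum_{\xi\in K^*}|\hat\sigma(\xi)|^L=q^{n-k}\sum_{\substack{x_1,\dots,x_L\in T\cap K\\ \sum w_ix_i=0}}q^{kL}\prod_{i=1}^L\varphi^n(x_i).
\]
Sort the tuples by their space $\cR\subseteq\Fq^L$ of linear relations, which contains $w$. Such a tuple spans a space of dimension $L-\dim\cR$, and $L\le\delta n/L$. Lemma~\ref{lem:kernel}(b) therefore gives
\begin{equation}\label{eq:moment}
 \bE\Bigl[\one_\cG\sum_{\xi\in K^*}|\hat\sigma(\xi)|^L\Bigr]\le(1+e^{-cL})\sum_{\cR\ni w}q^{n+k(\dim\cR-1)}\,\Pi(\cR).
\end{equation}
Here $\Pi(\cR)$ is the probability that independent vectors $Y_1,\dots,Y_L$ of law $\varphi^n$ all lie in $T$ and satisfy every relation in $\cR$.

By Fourier inversion in each coordinate, a combination of $j$ of the $Y_i$ with non-zero coefficients takes any given value with probability at most
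\begin{equation}\label{eq:flat}
 q^{-n}(1+q\lambda^j)^n .
\end{equation}
So the line $\cR=\langle w\rangle$ contributes at most $(1+q\lambda^L)^n\le1+e^{-cL}$ to the sum in \eqref{eq:moment}.

Now let $d\ge2$. There are at most $q^{L(d-1)}$ spaces $\cR\ni w$ of dimension $d$. After choosing a basis of $\cR$, we can write its relations as $\sum_iv_i\otimes Y_i=0$, where $v_1,\dots,v_L$ span $\Fq^d$. No $v_i$ is zero, because no entry of $w$ is zero. Put $d_0=\lceil8/\eps\rceil$.

Suppose that $d\ge d_0$. Choose $d$ indices whose $v_i$ form a basis. The corresponding $Y_i$ are determined by the others and must lie in $T$, so $\Pi(\cR)\le q^{-(k+\eps n/2)d}$. The spaces of dimension $d$ then contribute at most $q^{Ld+n-\eps nd/2}\le q^{-\eps nd/8}$.

Suppose that $2\le d<d_0$. For some $v\ne0$, the set $J=\{i:v_i=v\}$ has at least $L/q^{d_0}$ elements. Extend $v$ to a basis $v,v_{i_2},\dots,v_{i_d}$. Given the $Y_i$ with $i\notin J\cup\{i_2,\dots,i_d\}$, the relations prescribe the values of the independent vectors
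\[
 \sum_{i\in J}Y_i,\quad Y_{i_2},\ \dots,\ Y_{i_d}.
\]
Since $L\ge\ln^2N$, the bound \eqref{eq:flat} for the first of these is at most $2q^{-n}$. Hence $\Pi(\cR)\le2q^{-n}q^{-(k+\eps n/2)(d-1)}$, and the spaces of dimension $d$ contribute at most $2q^{(L-\eps n/2)(d-1)}$.

It follows that \eqref{eq:moment} is at most $1+e^{-cL}$. The term $\xi=0$ alone contributes $\bE[\one_\cG\,\sigma(K)^L]\ge1-e^{-cL}$. We subtract it and apply Markov's inequality. With probability at least $1-e^{-cL}$, the event $\cG$ holds and
\[
 \Bigl(\sum_{\xi\ne0}|\hat\sigma(\xi)|^L\Bigr)^{1/L}\le e^{-c_1}
\]
for a constant $c_1>0$.

On this event, $\varphi^n(\,\cdot\mid K\setminus\{0\})=(\sigma+\sigma')/Z$, where $\sigma'$ is a measure of mass at most $e^{-cN}$ and $|Z-1|\le e^{-cL}$. If $k\le(h-\eps)n$, then $\nu$ has the same form, because $q^k\varphi(0)^n\le q^{-\eps n}$. A measure of this form satisfies (M1), since $\max\sigma\le q^{-\eps n/2}$. By Minkowski's inequality, the $\ell^L$ norm of its non-trivial Fourier coefficients is at most
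\[
 (e^{-c_1}+q^{n/L}e^{-cN})/Z\le e^{-c_1/2}.
\]
This is (M2).
\end{proof}

In a null degree, the zero vector outweighs the rest of the kernel.

\begin{proposition}\label{prop:null}
In Setting~\ref{set}, suppose that $k/n\to\rho$ and $f(\rho)>h$. Then $\bP[A'\ne0]\le e^{-cN}$.
\end{proposition}

\begin{proof}
Choose $t\in(0,1]$ with $\psi(t)+th<\rho$, and let $\Gamma=\varphi^n(K\setminus\{0\})/\varphi(0)^n$. Given $A$, each column of $A'$ is non-zero with probability $\Gamma/(1+\Gamma)\le\Gamma^t$. The function $y\mapsto y^t$ is subadditive, so Lemma~\ref{lem:kernel}(b) gives
\[
 \bE[\one_\cE\Gamma^t]\le2q^{-k}q^{thn}\sum_{x\in S^n}\varphi^n(x)^t=2q^{n(\psi(t)+th)-k}\le e^{-cN}.
\]
A union bound over the columns and Lemma~\ref{lem:kernel}(a) finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Take $L=2\lfloor N^{1/3}/2\rfloor$. Comparing \eqref{eq:rho} and \eqref{eq:R}, we see by induction that
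\begin{equation}\label{eq:limits}
 R_j/n_j\to\min(\rho_j,1),\qquad\text{and}\qquad (n_j-R_j)/n_{j+1}\to\rho_{j+1}\ \text{ for subcritical }j.
\end{equation}
Degree $0$ is subcritical, and every supercritical degree is preceded and followed by a subcritical one.

We claim that the following hold with probability at least $1-e^{-cL}$. For each subcritical $j\le m$, the measure $\mu_j$ is $c$-mixing on $K_j$ and $|r_j-R_j|\le jL$. For each null $j\le m$, we have $A_{j+1}=0$.

For $j=0$ this is Lemma~\ref{lem:restart}. Let $j<m$ be subcritical, and condition on maps $A_0,\dots,A_j$ for which the claim holds in degree $j$. We are then in Setting~\ref{set} with $V=K_j$, $\mu=\mu_j$, $A=A_{j+1}$ and $A'=A_{j+2}$. By \eqref{eq:limits}, $k/n\to\rho_{j+1}$, uniformly over the conditioning. If $j+1$ is subcritical, Proposition~\ref{prop:sub} gives the claim in degree $j+1$, with $r_{j+1}=k_j$ and $R_{j+1}=n_j-R_j$. If $j+1$ is null, Proposition~\ref{prop:null} gives $A_{j+2}=0$, and Lemma~\ref{lem:restart} then gives the claim in degree $j+2$. There are at most $m$ steps, so the constants remain positive.

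Now consider the total variation distance between $Q^j_{k_j}$ and the conditional law of $r_{j+1}$ given $A_0,\dots,A_j$. Its expectation is at most $e^{-cL}$ for each $j\le m$. For subcritical $j$ this follows from the claim and Lemma~\ref{lem:rank}, because \eqref{eq:P} is the law of the rank of a uniform matrix. For null $j$ the expectation equals $\bP[A_{j+1}\ne0]$. So $(r_1,\dots,r_{m+1})$ can be coupled with the Markov chain whose transition probabilities are $Q^j_{n_j-r_j}(r_{j+1})$, with failure probability at most $(m+1)e^{-cL}$. Finally, $\beta_j=b_j$ for all $j\le m$ if and only if $r_{j+1}=i_j-b_j$ for all $j\le m$, and then $k_j=i_j$.
\end{proof}

\section{Proofs of Theorems B and C}\label{sec:B}

It remains to understand frozen degrees. In this section $L=2\lceil\ln^2N\rceil$.

Suppose that $\rho>\rho_c$ and $f(\rho)\le h$. Since $\rho\le f(\rho)\le h$, we have $\rho>H$. Since $f(\rho)$ is finite, we have $\rho\le\psi(0)=H(\varphi_0)$. Thus $\varphi$ is not uniform on $S$, the function $\psi$ is strictly convex, and $H(\varphi_t)=\psi(t)-t\psi'(t)$ is strictly decreasing on $[0,1]$. So there is a unique $\theta\in[0,1)$ with $H(\varphi_\theta)=\rho$. The tangent to $\psi$ at $\theta$ is the line $t\mapsto\rho+t\psi'(\theta)$, and therefore
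\begin{equation}\label{eq:f}
 f(\rho)=-\psi'(\theta)=-\sum_{a\in S}\varphi_\theta(a)\log_q\varphi(a).
\end{equation}
This tangent argument applies whenever $H<\rho\le\psi(0)$.

\begin{proposition}\label{prop:frozen}
In Setting~\ref{set}, suppose that $k/n\to\rho>\rho_c$ and $f(\rho)\le h$. Let $\theta$ be as above, and let $\eps>0$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] The distinct lines spanned by the non-zero columns of $A'$ are linearly independent, and there are at most $N^{\theta+\eps}$ of them.
\item[(b)] If $f(\rho)<h$ and $\theta>0$, there are at least $N^{\theta-\eps}$ of them.
\item[(c)] If $f(\rho)<h$, $S=\Fq$ and $|n-k|\le1$, then $\rank A'=\min(1,\dim K)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $u(a)=-\ln\varphi(a)$ for $a\in S$, and let $\bar u(t)$ be the mean of $u$ under $\varphi_t$. The variance of $u$ under $\varphi_t$ equals $-\bar u'(t)$, and it lies between two positive constants for $t\in[0,1]$.

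\emph{Step 1: the likeliest vectors of $K$.}
Let $\omega=\ln n$. If $q^{nH(\varphi_0)-k}\le\omega$, put $\tau=0$. Otherwise let $\tau\in(0,1)$ be the solution of
\[
 q^{nH(\varphi_\tau)-k}=\omega(1+\tau\sqrt n).
\]
In both cases $H(\varphi_\tau)=\rho+o(1)$, so $\tau\to\theta$. In particular, $\tau$ stays away from $1$. For $x\in S^n$, let $D(x)=\sum_iu(x_i)-n\bar u(\tau)$. Then $\nu(x)$ is proportional to $e^{-D(x)}$ on $K\cap S^n$. Also $\varphi_\tau^n(x)=q^{-nH(\varphi_\tau)}e^{-\tau D(x)}$, so
\begin{equation}\label{eq:tilt}
 q^{-k}\le\omega(1+\tau\sqrt n)\,e^{\tau D(x)}\varphi^n_\tau(x),\qquad\text{with equality if }\tau>0.
\end{equation}

By the Berry--Esseen theorem, the distribution function of $D$ under $\varphi_\tau^n$ is within $C/\sqrt n$ of that of a centered Gaussian with the same variance. Hence every unit interval has probability at most $C/\sqrt n$. Moreover, there is a constant $\ell_0$ such that every interval $I\subseteq[-\sqrt n,\sqrt n]$ of length at least $\ell_0$ has probability at least $c|I|/\sqrt n$.

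Write $M(I)=q^{-k}\#\{x\in S^n:D(x)\in I\}$. For all real $y$ and $z$, we have
\begin{align}
 M([y,y+1])&\le C\omega(\tau+n^{-1/2})e^{\tau y},\label{eq:local}\\
 q^{-k}\#\{x\in S^n:\tau D(x)\le z\}&\le C\omega e^{z}.\label{eq:cumul}
\end{align}
The first bound follows from \eqref{eq:tilt}. The second follows by summing the first if $\tau\ge n^{-1/2}$, and directly from \eqref{eq:tilt} otherwise.

Vectors that are not heavy contribute at most $q^{-k}e^{c_0N/2}=o(1)$ to $M(I)$. We apply Lemma~\ref{lem:kernel}(c) to the uniform measure on the heavy $x\in S^n$ with $D(x)\in I$, and obtain:
\begin{equation}\label{eq:many}
 \text{if $M(I)\to\infty$, then w.h.p.\ $K$ has at least $M(I)/2$ heavy vectors with $D\in I$.}
\end{equation}
If $\tau>0$ and $\ell=\min(\ell_0/\tau,\sqrt n)$, then \eqref{eq:tilt} gives
\[
 M([-\ell,0])\ge c\,\omega(1+\tau\sqrt n)e^{-\ell_0}\ell/\sqrt n\ge c\omega .
\]
Let $\cF$ be the event that $\cE$ holds, that $K\cap S^n\ne\{0\}$, and that a minimizer $x_*$ of $D$ on $(K\cap S^n)\setminus\{0\}$ satisfies $\tau D(x_*)\le0$. By \eqref{eq:many}, $\cF$ holds w.h.p.\ when $\tau>0$. When $\tau=0$, w.h.p.\ either $\cF$ holds or $K\cap S^n=\{0\}$, and in the latter case $A'=0$. It is thus enough to prove (a) on $\cF$. We consider two ranges of $\tau$.

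\emph{Step 2: part (a) for $\tau\le n^{-1/4}$.}
On $\cF$ we have $\nu(y)\le e^{D(x_*)-D(y)}$. By Lemma~\ref{lem:kernel}(b) with $s=2$, the probability that $\cF$ holds and some column of $A'$ lies off the line through $x_*$ is at most
\[
 2q^{-2k}\sum_{x:\ \tau D(x)\le0}\ \ \sum_{y:\ D(y)\ge D(x)}\min\bigl(1,n'e^{D(x)-D(y)}\bigr).
\]
By \eqref{eq:local} and \eqref{eq:cumul}, this is at most
\[
 C\omega^2n^{-1/4}\sum_{j\ge0}e^{\tau j}\min(1,n'e^{-j})\le C\omega^2n^{-1/4}\ln n=o(1).
\]
So w.h.p.\ all columns lie on one line.

\emph{Step 3: part (a) for $\tau>n^{-1/4}$.}
On $\cF$ we have $\nu(x)\le e^{-D(x)}$. Put $p(x)=\min(1,n'e^{-D(x)})$ for $x\in S^n$, and $p(x)=0$ otherwise. Given $A$ in $\cF$, any prescribed distinct vectors all occur as columns of $A'$ with probability at most the product of their values of $p$. To see this, discard those with $p=1$ and take a union bound over the positions of the others.

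We use \eqref{eq:cumul} for $D\le\ln n'$ and \eqref{eq:local} for larger $D$ to get
\[
 \Lambda:=q^{-k}\sum_xp(x)\le C\omega n^\tau .
\]
The expected number of distinct non-zero columns, on $\cF$, is at most $2\Lambda$. So w.h.p.\ there are at most $s_0=\omega^2n^\tau=N^{\theta+o(1)}$ of them. This is the upper bound in (a). Note that $s_0\le\delta n/L$.

Suppose that there are at most $s_0$ lines and that they are dependent. A minimal dependent family gives linearly independent columns $x_1,\dots,x_s$, with $2\le s\le s_0$, and a further column $\sum_i\gamma_ix_i$ with all $\gamma_i\ne0$. The $x_i$ can be listed in $s!$ orders. By Lemma~\ref{lem:kernel}(b), the probability that this happens on $\cF$ is at most
\begin{equation}\label{eq:circuit}
 \sum_{2\le s\le s_0}\frac{2q^{-ks}}{s!}\sum_{\gamma_1,\dots,\gamma_s\ne0}\ \sum_{x_1,\dots,x_s}p(x_1)\cdots p(x_s)\,p\Bigl(\sum_i\gamma_ix_i\Bigr)\le2q^2e^{q\Lambda}\Delta,
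\end{equation}
where
\[
 \Delta=\max_{\gamma_1,\gamma_2\ne0,\ z\in\Fq^n}\ q^{-2k}\sum_{x,y}p(x)p(y)p(\gamma_1x+\gamma_2y+z).
\]
Since $p(x)\le(n'e^{-D(x)})^\tau$, the bound \eqref{eq:tilt} gives $q^{-k}p(x)\le n^2\varphi_\tau^n(x)$. Hence $\Delta\le n^4\max\bE[p(W)]$, where $W=\gamma_1X+\gamma_2Y+z$ and $X,Y$ are independent with law $\varphi_\tau^n$. The coordinates of $W$ are independent. We claim that
\begin{equation}\label{eq:sum}
 \bE[p(W)]\le2n'e^{-c\tau^2n}.
\end{equation}

If $S\ne\Fq$, the Cauchy--Davenport inequality gives $|\gamma_1S+\gamma_2S|\ge\min(q,2|S|-1)>|S|$. Each coordinate of $W$ then lies outside $S$ with probability at least $c$, so $\bE[p(W)]\le e^{-cn}$.

If $S=\Fq$, let $\alpha=q\min_{a,t}\varphi_t(a)>0$. The law of $W_i$ is a mixture of the $q$ translates of the law of $\gamma_1X_i$, each with weight at least $\alpha/q$. The average of these translates is the uniform law $\varphi_0$. So the law of $W_i$ is $\alpha\varphi_0$ plus $1-\alpha$ times a mixture of permutations of $\varphi_\tau$. Since $\varphi_\tau$ is a decreasing function of $u$, the rearrangement inequality shows that $u$ has mean at least $\bar u(\tau)$ under each permutation. Therefore
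\[
 \bE[D(W)]\ge\alpha n(\bar u(0)-\bar u(\tau))\ge c_1\tau n
\]
for a constant $c_1>0$. By Hoeffding's inequality, $D(W)\ge c_1\tau n/2$ except with probability $e^{-c\tau^2n}$. This proves \eqref{eq:sum}.

Finally, $\tau^2n\ge\sqrt n$, and $\Lambda=o(\tau^2n)$, as one sees by treating $\tau\le1/4$ and $\tau>1/4$ separately. So \eqref{eq:circuit} tends to $0$, and (a) is proved.

\emph{Step 4: parts (b) and (c).}
Suppose that $f(\rho)<h$. By \eqref{eq:f}, $\bar u(\tau)\to f(\rho)\ln q$, and so $D(0)\ge cn$.

Let $\theta>0$, and fix a small $\eta>0$. By \eqref{eq:cumul} and Lemma~\ref{lem:kernel}, w.h.p.\ $K$ has no non-zero vector with $D\le-\eta\ln n$. By \eqref{eq:local}, the sum of $e^{-D(x)}$ over the other non-zero $x\in K\cap S^n$ has expectation at most $C\omega n^{\eta(1-\tau)}=o(n^\eta)$ on $\cE$. Hence w.h.p.
\[
 \sum_{x\in K\cap S^n}e^{-D(x)}\le n^\eta .
\]
Let $y=(1-2\eta)\ln n$. By \eqref{eq:tilt}, $M([y-\ell_0,y])\ge c\omega n^{\tau(1-2\eta)}$. By \eqref{eq:many}, w.h.p.\ we can select $\lceil n^{\tau(1-2\eta)}\rceil$ non-zero vectors of $K$ with $D\le y$. Each has $\nu$-measure at least $n^{\eta-1}$. The probability that one of them is not a column of $A'$ is at most $n\exp(-n'n^{\eta-1})=o(1)$. A line has fewer than $q$ non-zero vectors, so (b) follows by taking $\eta$ small.

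In (c), $\tau=0$ for large $N$, so $\rank A'\le1$ w.h.p.\ by Step 2. On $\cE$, the expected number of non-zero $x\in K$ with $D(x)\ge n^{2/3}$ is at most $2q\,\varphi_0^n(D\ge n^{2/3})=o(1)$. So w.h.p.\ either $K=\{0\}$ or $\nu(0)\le\exp(n^{2/3}-cn)$. In the second case $A'\ne0$ w.h.p.
\end{proof}

Proposition~\ref{prop:frozen} is stated for a sequence of pairs $(V,\mu)$. It holds uniformly over any family in which $c_0$ is fixed and $k/n\to\rho$ uniformly, as one sees by choosing a worst member for each $N$. We may therefore apply it after conditioning on earlier boundary maps.

\begin{proof}[Proof of Theorems~\ref{thm:B} and~\ref{thm:C}]
We may assume that $\theta_*+\eps<1$. Put $E=N^{\theta_*+\eps/2}$. We show by induction that, for each subcritical $j\le m$, w.h.p.\ $\mu_j$ is $c$-mixing on a subspace $V_j\subseteq K_j$, with
\begin{equation}\label{eq:ind}
 r_j=R_j+O(E),\qquad\dim V_j=n_j-R_j+O(E).
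\end{equation}
For $j=0$ this is Lemma~\ref{lem:restart}.

Condition on $A_0,\dots,A_j$ with this property. We are in Setting~\ref{set} with $V=V_j$, $\mu=\mu_j$, $A=A_{j+1}$ and $A'=A_{j+2}$, and $k/n\to\rho_{j+1}$ by \eqref{eq:limits}. By Lemma~\ref{lem:rank} and \eqref{eq:tail}, w.h.p.
\[
 r_{j+1}=\min(n_{j+1},\dim V_j)+O(\ln N)=R_{j+1}+O(E).
\]
If $j=m$ we stop. If $j+1\le m$ is subcritical, Proposition~\ref{prop:sub} gives the inductive statement in degree $j+1$, with $V_{j+1}=K_{j+1}$. If $j+1\le m$ is supercritical, then Proposition~\ref{prop:null} or Proposition~\ref{prop:frozen}(a) applies. So w.h.p.\ the non-zero columns of $A_{j+2}$ span at most $E$ lines, and these lines are independent. Since $R_{j+2}=0$, Lemma~\ref{lem:restart} gives the inductive statement in degree $j+2$.

Along the way we have shown that w.h.p.\ $r_j=R_j+O(E)$ for all $j\le m+1$. This gives the first assertion of Theorem~\ref{thm:B}. Theorem~\ref{thm:C} is Proposition~\ref{prop:frozen}(a) and (b), applied at the step $j=m-1$.

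For the second assertion of Theorem~\ref{thm:B}, we use the Markov chain from the proof of Theorem~\ref{thm:A}. If $j$ is subcritical and $r_j=R_j$, then $|k_j-n_{j+1}|\ge cN$, because $\rho_{j+1}\ne1$. So $r_{j+1}=R_{j+1}$ w.h.p.\ by \eqref{eq:tail}. If $j$ is null, then $r_{j+1}=0=R_{j+1}$. Hence $\beta_m=B_m^\varphi$ w.h.p.
\end{proof}

We close with two applications. The first concerns complexes of constant dimension, a case singled out in \cite{CZ}. For uniform $\varphi$, \eqref{eq:tail} shows that each odd Betti number of such a complex vanishes w.h.p.\ as the dimension grows. An arbitrarily small fixed bias can change this.

\begin{corollary}\label{cor:const}
Let $n_j=N$ for all $j$, and let $G=\prod_{a\in\Fq}\varphi(a)^{1/q}$. In any fixed range of degrees, the following hold.
\begin{enumerate}
\item[(a)] If $\varphi(0)>G$, then w.h.p.\ $\beta_{2j+1}=\beta_{2j}$ for all $j$. The numbers $\beta_0,\beta_2,\dots$ are asymptotically independent, and
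\[
 \bP[\beta_{2j}=b]\to q^{-b^2}\prod_{i>b}(1-q^{-i})\prod_{i=1}^b(1-q^{-i})^{-1}.
\]
\item[(b)] If $\varphi(0)<G$, then w.h.p.\ $\beta_{2j+1}=\beta_{2j}-1$ for the first $j$ with $\beta_{2j}>0$, and $\beta_{2j+1}=\beta_{2j}$ for all other $j$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $\varphi$ is not uniform, so $\rho_c<1$, $\rho_{2j}=0$ and $\rho_{2j+1}=1$. We have $f(1)=-\log_qG$. This is \eqref{eq:f} if $S=\Fq$, and both sides are infinite otherwise.

In (a) the odd degrees are null. By Theorem~\ref{thm:A}, the Betti numbers are asymptotically those of a complex in which the even maps vanish and the odd maps are independent uniform $N\times N$ matrices. The displayed limit follows from \eqref{eq:P}.

In (b) the odd degrees are frozen, $f(1)<h$ and $S=\Fq$. Thus $V_{2j}=K_{2j}$ in the preceding proof. By induction, Proposition~\ref{prop:frozen}(c) gives $r_{2j+2}=\min(1,k_{2j+1})$ w.h.p. The claim follows from $r_0=0$, $k_{2j+1}=r_{2j}+\beta_{2j}$ and $\beta_{2j+1}=k_{2j+1}-r_{2j+2}$.
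\end{proof}

The second application explains why critical degrees are excluded from Theorem~\ref{thm:B}. When $h<H$, the transition takes place in a window of bounded width for $r_m-hn_m$, so the limits $a_j$ need not determine $\beta_m/N$.

\begin{corollary}\label{cor:window}
Suppose that $h<H$, that each degree below $m$ is subcritical or null, and that $m$ is critical. Then
\[
 \frac1N\Bigl|\,\beta_m-\max\Bigl(0,\ k_m-\frac{n_{m+1}}{1+q^{\,r_m-hn_m}}\Bigr)\Bigr|\to0\qquad\text{in probability.}
\]
\end{corollary}

\begin{proof}
Since $\rho_m>0$, the degree $m-1$ is subcritical. By the proof of Theorem~\ref{thm:A}, w.h.p.\ $\mu_{m-1}$ is $c$-mixing on $K_{m-1}$ and $k_{m-1}/n_m=h+o(1)$. As $h<H$, the first part of Proposition~\ref{prop:sub} applies to $A_m$. So w.h.p.\ $A_m$ is such that the columns of $A_{m+1}$ are independently non-zero with probability $(1+o(1))/(1+q^{r_m-hn_m})$. The number of non-zero columns is then within $o(N)$ of its mean w.h.p. Given their positions, they are independent samples from a measure that is $c$-mixing on $K_m$. Now apply Lemma~\ref{lem:rank} and \eqref{eq:tail}.
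\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} A.~Ababneh and M.~Kahle, \emph{Random chain complexes of real vector spaces}, arXiv:2602.10783 (2026).

\bibitem{CZ} M.~J. Catanzaro and M.~J. Zabka, \emph{A model for random chain complexes}, Abh. Math. Semin. Univ. Hambg. \textbf{91} (2021), 335--344; arXiv:1901.00964.

\bibitem{CRR} L.~S. Charlap, H.~D. Rees and D.~P. Robbins, \emph{The asymptotic probability that a random biased matrix is invertible}, Discrete Math. \textbf{82} (1990), 153--163.

\bibitem{De} B.~Derrida, \emph{Random-energy model: an exactly solvable model of disordered systems}, Phys. Rev. B \textbf{24} (1981), 2613--2626.

\bibitem{GP} V.~L. Ginzburg and D.~V. Pasechnik, \emph{Random chain complexes}, Arnold Math. J. \textbf{3} (2017), 197--204.

\bibitem{KK} J.~Kahn and J.~Koml\'os, \emph{Singularity probabilities for random matrices over finite fields}, Combin. Probab. Comput. \textbf{10} (2001), 137--157.

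\bibitem{Ka} S.~Karlin, \emph{Central limit theorems for certain infinite urn schemes}, J. Math. Mech. \textbf{17} (1967), 373--401.

\bibitem{LM} N.~Linial and R.~Meshulam, \emph{Homological connectivity of random 2-complexes}, Combinatorica \textbf{26} (2006), 475--487.

\bibitem{LMo} N.~Linial and J.~Mosheiff, \emph{On the weight distribution of random binary linear codes}, arXiv:1806.08392 (2018).

\bibitem{Lv1} N.~Lvov, \emph{Universality results for random matrices over finite local rings}, arXiv:2601.10821 (2026).

\bibitem{Lv2} N.~Lvov, \emph{Quantitative universality for products of i.i.d.\ random matrices}, arXiv:2609.10899 (2026).

\bibitem{Ma} K.~Maples, \emph{Singularity of random matrices over finite fields}, arXiv:1012.2372 (2010).

\bibitem{MM} M.~M\'ezard and A.~Montanari, \emph{Information, Physics, and Computation}, Oxford University Press, 2009.

\bibitem{Mo} A.~Montanari, \emph{The glassy phase of Gallager codes}, Eur. Phys. J. B \textbf{23} (2001), 121--136; arXiv:cond-mat/0104079.

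\bibitem{W} M.~M. Wood, \emph{Random integral matrices and the Cohen--Lenstra heuristics}, Amer. J. Math. \textbf{141} (2019), 383--398.

\end{thebibliography}

\end{document}
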